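# How Much Prophecy Do Ghost-Lock Refinement Proofs Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghost-lock refinement proofs store an abstract model as ghost state and advance it while the implementation runs. Ghost code must therefore resolve the choices of the model without knowing the future, and some correct refinements have no proof. The standard remedy is prophecy.

In this paper, we study how many prophesied bits a proof needs for executions with $T$ outputs, when the model is kept as given. We fix one program, in which two threads print 0 and 1 forever, and vary a finite-state model that it refines. We show that there is a model requiring $T^{\alpha+o(1)}$ bits, for $\alpha\in[0,1]$, if and only if $\alpha$ is the limit of a computable sequence of rationals. The same holds for $(\log T)^{\gamma+o(1)}$ bits and $\gamma\ge1$. The number of bits can also exceed $\log T$ by an unbounded factor that stays below any prescribed computable, nondecreasing, unbounded function. Finally, whether $O(\log T)$ bits suffice is $\Sigma^0_2$-complete, although it is decidable whether $O(1)$ bits do. The lower bounds hold for all deterministic ghost code and all invariants.

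## 1 Introduction

Bílý, Matheja, and Müller [5] prove refinement inside separation logic by embedding an abstract transition system in the program. A ghost lock protects the abstract variables, and each atomic block that opens this lock must perform one abstract step. Their soundness theorem states that the finite traces of a verified program are traces of the model. The method was later extended to Rust and to liveness [6].

The converse of the soundness theorem fails for a classical reason [1,15]. A model may make a choice before the program reveals which choice is right, and ghost code cannot wait. Prophecy variables supply the missing information. For finite traces they restore completeness, since one can prophesy the entire output.

However, this leaves open how large the repair has to be. For finite-state models, one might hope for a simple answer. Easy examples need a constant number of bits, or the time of one future event, or a constant number of bits per step. The ambiguity of finite automata, a related measure, has just three such regimes, and one can decide which applies [20]. A similar classification would tell a verification tool what kind of prophecy to add.

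We show that no such classification exists. Our implementation is always

$$\mathit{Two}\ \triangleq\ \texttt{while true \{ print(0) \}}\ \parallel\ \texttt{while true \{ print(1) \}}.$$

To each finite model $M$ that it refines, we associate a function $b_M(T)$, its *prophecy complexity*. Every proof needs at least $b_M(T)-1$ prophesied bits for some output of length $T$. Conversely, one proof in the logic of [5] uses at most $b_M(T)+O(\log T)$ bits for all such outputs. We call a real number *limit computable* if it is the limit of a computable sequence of rationals. Examples are $1/\pi$ and Chaitin's uncomputable $\Omega$.

**Approach.** Neither the program nor the model is probabilistic. But a model can commit to a hidden bit and combine it with the next output by exclusive or. Against a random scheduler, the result is a fair coin, whatever the ghost code does. A model can thus force every proof to run a probabilistic automaton. The prophecy complexity then measures how unlikely it can be that this automaton survives. Our main technical work is to control this probability with upper and lower bounds whose exponents match.

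**Contributions.** For the program *Two* and finite models, we prove the following.

- *No gap above $\log T$, and undecidability* (Thm. 1). For every computable, nondecreasing, unbounded $g$, some model has complexity $\omega(\log T)$ and $O(g(T)\log T)$. Deciding whether $b_M(T)=O(\log T)$ is $\Sigma^0_2$-complete.
- *Polynomial exponents* (Thm. 2). The numbers $\alpha\in[0,1]$ for which some model has complexity $T^{\alpha+o(1)}$ are exactly the limit-computable ones.
- *Polylogarithmic exponents* (Thm. 3). The numbers $\gamma>0$ for which some model has complexity $(\log T)^{\gamma+o(1)}$ are exactly the limit-computable $\gamma\ge1$.

These are also results about explorable automata [2,13]. In particular, it is undecidable whether a finite automaton can be explored with polynomially many tokens.

## 2 Overview

This section illustrates the problem on two small models and outlines the construction. Each model has the observable variable `stdOut` and one hidden variable `q`.

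**Predicting every output.** Let `q` be a bit with an arbitrary initial value, and consider the transition relation

$$\texttt{stdOut}'=\texttt{stdOut}\mathbin{+\!\!+}[\texttt{q}]\ \wedge\ \texttt{q}'\in\{0,1\}.$$

This model permits every binary output, so *Two* refines it. Yet whichever value the ghost code stores in `q`, the scheduler may run the other thread. A fixed prophecy fits only one output of length $T$, so about $T$ bits are needed.

**Predicting one event.** Now let the initial states be *wait* and *now*, with transitions

$$\mathit{wait}\xrightarrow{0}\mathit{wait},\qquad \mathit{wait}\xrightarrow{0}\mathit{now},\qquad \mathit{now}\xrightarrow{1}\mathit{done},\qquad \mathit{done}\xrightarrow{0,1}\mathit{done}.$$

This model must announce the first 1 one step ahead. The proof needs to know the position of that 1, or that there is none. There are $T+1$ cases, so about $\log T$ bits are needed.

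**Between the two examples.** Suppose that a model simulates a probabilistic automaton that may die. If some input lets it survive with probability only $2^{-k}$, then a proof needs about $k$ bits. We therefore design automata for which such inputs exist but have a prescribed minimal length.

To reach survival probability $2^{-k}$, an input must contain about $k$ rounds of about $k$ stages each. Each stage is checked by a second automaton, which must accept with error about $1/k$. If reaching error $\delta$ takes inputs of length $\delta^{-\beta}$, the total length is about $k^{2+\beta}$. To prescribe $\beta$, we let the second automaton check the run of a machine that approximates it. Small error forces long runs, and hence good approximations.

**Discussion.** We count all bits prophesied during an execution, rather than the bits stored at one time. We also keep the model fixed. Replacing it by its determinization removes the need for prophecy, but changes the specification against which the code is checked. The hard models below are constructed for the lower bounds, and we do not claim that they resemble practical specifications.

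## 3 Preliminaries: Ghost-Lock Refinement

This section recalls what we need from [5] and adds prophecy. Logarithms are binary, and $\min\emptyset=\inf\emptyset=\infty$.

### 3.1 Abstract Models

**Definition 1 (Finite model).** A *finite model* $M$ consists of a finite set $Q$, a set $Q_0\subseteq Q$ of initial states, and transitions $r\xrightarrow{a}r'$ with $r,r'\in Q$ and $a\in\{0,1\}$. It is *universal* if every binary word labels a path from $Q_0$. △

We read $M$ as an abstract transition system over `stdOut` and `q`. Initially, `stdOut` is empty and $\texttt{q}\in Q_0$. A step either changes nothing, or follows a transition with label $a$ and appends $a$ to `stdOut`. Thus *Two* refines $M$ exactly when $M$ is universal.

### 3.2 Annotations

In [5], a block `Init {C}` creates the ghost lock with an invariant $G$ and checks that the abstract state is initial. An atomic block `Next {C}` may assume $G$. It must re-establish $G$ and change the abstract state by one step of the model. The proof of trace inclusion in [5] shows that a derivation guarantees the following property.

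> **(Path)** In every execution, the abstract states from the start of the `Init` block onward form a path of the abstract transition system.

We model prophecy by a read-only ghost variable $p$ that holds an arbitrary bit string. Ghost code discards a wrong prophecy by blocking. We write `assume E` for `while ¬E {skip}`.

**Definition 2 (Annotation).** An *annotation* $C$ of *Two* places both threads in an `Init` block, and adds `Next` blocks and ghost code. The ghost code is sequential and deterministic. It may block, and it does not write to `stdOut`. The initial state is fixed except for $p$.

The *canonical execution* for $p$ and $w=a_1\dots a_T$ runs $C$ until the threads are forked. Then, for $i=1,\dots,T$, it runs the thread that prints $a_i$ alone, up to and including its next printing step. We say that $p$ *covers* $w$ if this execution completes.

The annotation is *valid* if it satisfies (Path) for all $p$, and every word is covered by some $p$. Its *cost* is

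$$b_C(T)\triangleq\max_{|w|=T}\ \min\{\,|p| : p\text{ covers }w\,\}.\qquad △$$

A valid annotation shows that the model permits every output of *Two*. We place no bound on its ghost state, and its expressions need not be computable. Prophecy variables that are created during execution are included, since they can read successive bits of $p$. Canonical executions ensure that the scheduling of ghost steps is not an uncounted source of prophecy.

## 4 Constructions and Formalization

We first express the cost of annotations in terms of the model alone. We then build models from three kinds of probabilistic automata. All constructions in Lemmas 3–5 and 7 are effective. The longer proofs are in the appendix.

### 4.1 Prophecy Complexity

**Definition 3 (Resolver).** A *resolver* for $M$ is a partial function $\rho\colon\{0,1\}^*\rightharpoonup Q$ with prefix-closed domain such that $\rho(\varepsilon)\in Q_0$ and $\rho(w)\xrightarrow{a}\rho(wa)$ whenever these values are defined. For universal $M$, let $N_M(T)$ be the least number of resolvers whose domains cover $\{0,1\}^T$. The *prophecy complexity* of $M$ is $b_M(T)\triangleq\log N_M(T)$. △

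The function $N_M$ is nondecreasing, at most $2^T$, and computable by exhaustive search.

**Lemma 1.** *Let $M$ be universal. Every valid annotation $C$ satisfies $b_C(T)\ge b_M(T)-1$ for all $T$. Some valid annotation, with computable ghost expressions and a derivation in the logic of [5], satisfies $b_C(T)\le b_M(T)+O(\log T)$.*

*Proof.* If $p$ covers $w$, let $\rho_p(w)$ be the value of `q` after the canonical execution. A step of the model that leaves `stdOut` unchanged also leaves `q` unchanged. By (Path), $\rho_p$ is therefore a resolver. There are fewer than $2^{b_C(T)+1}$ strings of length at most $b_C(T)$, which gives the lower bound.

Conversely, let $(\rho_p)$ be a uniformly computable family of resolvers, where we write $\bot$ for an undefined value. Consider the annotation

```
assume ρ_p([]) ≠ ⊥;  [q] := ρ_p([]);  Init { C_0 ∥ C_1 }

C_a ≜ while true { Next {
        o_a := [stdOut];  assume ρ_p(o_a ++ [a]) ≠ ⊥;
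        print(a);  [q] := ρ_p(o_a ++ [a]) } }
```

The precondition owns both abstract variables, with `stdOut` empty. We use the loop invariant `emp` and the ghost lock invariant

$$G\ \triangleq\ \exists o.\ \big(\texttt{stdOut}\mapsto o\ *\ \texttt{q}\mapsto\rho_p(o)\big)\wedge\rho_p(o)\ne\bot .$$

The first two commands establish $G$ and the initial condition. A `Next` block changes the abstract state from $(o,\rho_p(o))$ to $(oa,\rho_p(oa))$, where both values of $\rho_p$ are defined. This is a step of $M$, and it restores $G$. The only free variable of $G$ is $p$, which is never assigned. Hence the annotation has a derivation. Moreover, $p$ covers exactly the domain of $\rho_p$.

Now let $p$ encode a pair $(T,j)$ with $j\le N_M(T)$, using $b_M(T)+O(\log T)$ bits. Let $\rho_p$ be the $j$-th resolver of the first optimal cover for length $T$ found by exhaustive search. For all other $p$, let $\rho_p$ be empty. ∎

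There is one gap in the possible growth rates. It follows from a standard argument about finite games.

**Lemma 2.** *Let $M$ be universal. If $N_M$ is bounded, then some valid, derivable annotation has bounded cost. Otherwise, $b_M(T)=\Omega(\log T)$.*

*Proof.* Consider a game on multisets of at most $m$ tokens on $Q$. In each round, the adversary names a bit. The player then moves each token along a transition with that label, or discards it. Let $S_i$ be the set of positions from which the player can keep some token for $i$ rounds. These sets decrease, and $S_i$ determines $S_{i+1}$. Hence they are constant from $i=(m+1)^{|Q|}$ on.

Suppose that $N_M(T)\le m$ for some $T\ge(m+1)^{|Q|}$. Then the player can keep a token forever, using a positional strategy. Numbering the tokens gives at most $m$ computable resolvers that cover all words. So $N_M$ is bounded, and the annotation from Lemma 1 for this family has bounded cost. If $N_M$ is unbounded, we conclude that $(N_M(T)+1)^{|Q|}>T$ for all $T$. ∎

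### 4.2 From Sieves to Models

All probabilistic automata below are finite, read their input once, and have dyadic rational probabilities.

**Definition 4 (Sieve).** A *sieve* is a probabilistic automaton with an absorbing state *dead*. We write $s(w)$ for the probability that it is not dead after reading $w$, and require $s(w)>0$ for all $w$. We define

$$d(T)\triangleq\max_{|w|\le T}\log\frac1{s(w)},\qquad \tau(k)\triangleq\min\{\,|w| : s(w)\le2^{-k}\,\}.\qquad △$$

Thus $d(T)\ge k$ if and only if $\tau(k)\le T$. Extending a word cannot increase $s$, so the maximum is attained at length $T$.

**Lemma 3.** *For every sieve, there are a universal model $M$ with one initial state and a constant $\kappa$ such that, for all $T\ge\kappa$,*

$$d(\lfloor T/\kappa\rfloor-1)\ \le\ b_M(T)\ \le\ d(T)+\log(T+1)+1 .$$

*Proof.* Choose $\ell\ge1$ such that the sieve has at most $2^\ell$ letters and all its probabilities are multiples of $2^{-\ell}$. Fix a surjection from $\{0,1\}^\ell$ onto the letters, and let $\kappa=2\ell$.

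The model divides its output into *frames*, each with $\ell$ letter positions followed by $\ell$ coin positions. It stores a hidden bit $h$, which every transition chooses afresh. At a coin position, the output bit $o$ produces the coin $o\oplus h$, where $h$ is the value before the transition. The coins of the first frame select the initial state of the sieve. Each later frame performs one step of the sieve, using its letter and its coins. Transitions that would enter *dead* are omitted.

For the lower bound, let $m=\lfloor T/\kappa\rfloor-1$, and choose $w$ of length $m$ with $s(w)=2^{-d(m)}$. Form an output of $m+1$ frames whose letters spell $w$ after the first frame, and whose coin positions are uniformly random. Any resolver fixes $h$ before $o$ is drawn. Its coins are thus independent and uniform; where it is undefined, we continue it with $h=0$. So it is defined on the output with probability at most $s(w)$. Hence $N_M(T)\ge1/s(w)$.

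For the upper bound, consider a resolver whose hidden bits are drawn in advance, uniformly at random. On each fixed output of length $T$, its coins are again independent and uniform. So it is defined there with probability at least $2^{-d(T)}>0$. In particular, $M$ is universal. Draw $\lceil(T+1)2^{d(T)}\rceil$ such resolvers independently. A given output is missed with probability at most $e^{-(T+1)}<2^{-T}$, so some choice covers all outputs. ∎

### 4.3 From Trials to Sieves

We write $\|u\|\triangleq|u|+1$.

**Definition 5 (Trial, acceptor).** A *trial* is a probabilistic automaton that, after reading $u$, draws an outcome *yes*, *no*, or *undecided* from a distribution that depends on its last state. We write $y(u)$ and $n(u)$ for the probabilities of *yes* and *no*. An *acceptor* is a trial that is never undecided. The *cost* of a trial and the *time* of an acceptor are

$$c(\delta)\triangleq\inf\Big\{\frac{\|u\|}{y(u)} : y(u)>0,\ n(u)\le\delta\,y(u)\Big\},\qquad t(\delta)\triangleq\min\{\,\|u\| : y(u)\ge1-\delta\,\}.\quad △$$

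Below, an automaton often restarts another one on segments of its input. Each segment is terminated by a fresh separator. Unless stated otherwise, an unterminated final segment is ignored.

**Lemma 4.** *For every acceptor, there is a sieve such that, for all integers $k\ge1$ and all $\delta\in(0,\frac12]$,*

$$\min\Big\{\frac{k^2\,t(\delta)}{32},\ \frac k8\,2^{\delta k/8}\Big\}\ \le\ \tau(k)\ \le\ 27\,k^2\,4^{\delta k}\,t(\delta).$$

*Proof.* The sieve divides its input into *rounds*, and each round into *stages*. Initially, it is *waiting*. While it waits, it runs the acceptor on each stage and tosses one extra coin per stage. If all stages of a round yield *yes*, it stops waiting with probability $\frac12$ at the end of that round. It then survives forever if all extra coins of the round were heads, and dies otherwise.

Suppose that $w$ has $R$ rounds and that round $r$ has $m_r$ stages. Let $\pi_r\le\frac12$ be half the product of the values $y(u)$ over the stages $u$ of round $r$. Let $W_r=\prod_{j<r}(1-\pi_j)$. Then

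$$s(w)=W_{R+1}+\sum_{r\le R}W_r\,\pi_r\,2^{-m_r}>0. \tag{1}$$

We use that $4^{-x}\le1-x\le2^{-x}$ for $x\in[0,\frac12]$.

*Upper bound.* Let $u$ attain $t(\delta)$. A round with $k+1$ copies of $u$ has length at most $3k\,t(\delta)$, and it has $\pi_r\ge\frac12(1-\delta)^{k+1}\ge4^{-\delta k}/4$. Repeat it $\lceil4(k+1)4^{\delta k}\rceil\le9k\,4^{\delta k}$ times. By (1), the survival probability is at most $e^{-(k+1)}+2^{-(k+1)}\le2^{-k}$.

*Lower bound.* Let $s(w)\le2^{-k}$. Call round $r$ *early* if $W_r\ge2^{-k/2}$. Since $W_{R+1}\le2^{-k}$, the product of $1-\pi_r$ over the early rounds is less than $2^{-k/2}$. Hence

$$\sum_{r\text{ early}}\pi_r>k/4. \tag{2}$$

Call a round *long* if at least $k/8$ of its stages $u$ satisfy $y(u)\ge1-\delta$. A long round has length at least $k\,t(\delta)/8$.

Consider an early round that is not long. If $m_r<k/4$, then (1) gives $\pi_r\le2^{-k+k/2+k/4}=2^{-k/4}$. Otherwise, more than $k/8$ of its stages satisfy $y(u)<1-\delta$. In both cases, $\pi_r\le2^{-\delta k/8}$.

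If the long rounds contribute at least $k/8$ to (2), there are at least $k/4$ of them, and $|w|\ge k^2t(\delta)/32$. If not, the other early rounds contribute at least $k/8$, and $|w|\ge R\ge\frac k8 2^{\delta k/8}$. ∎

**Lemma 5.** *For every trial, there is an acceptor such that, for all $\delta\in(0,\frac14]$,*

$$\tfrac12\,c(4\delta)\ \le\ t(\delta)\ \le\ 3\ln(2/\delta)\,c(\delta/2).$$

*Proof.* The acceptor runs the trial on segments $u_1,u_2,\dots$ and returns the first decided outcome. If there is none, it returns *no*. In this proof, $y$ and $n$ refer to the trial.

For the upper bound, let $y(u)>0$ and $n(u)\le\frac\delta2y(u)$. Repeat $u$ exactly $\lceil\ln(2/\delta)/y(u)\rceil$ times. All copies are undecided with probability at most $\delta/2$, and the first decided outcome is *no* with probability at most $\delta/2$. The resulting word $u'$ has $\|u'\|\le3\ln(2/\delta)\|u\|/y(u)$.

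For the lower bound, consider an input that is accepted with probability at least $1-\delta$. Let $W_i$ be the probability that all segments before $u_i$ are undecided. Then $\sum_iW_iy(u_i)\ge\frac34$ and $\sum_iW_in(u_i)\le\delta$. Segments with $n(u_i)>4\delta y(u_i)$ contribute at most $\frac14$ to the first sum. So the values $y(u_i)$ of the other segments add up to at least $\frac12$. Each of those with $y(u_i)>0$ satisfies $\|u_i\|\ge c(4\delta)\,y(u_i)$. ∎

### 4.4 Prescribing the Growth

The next two lemmas provide the trials that we need. They are proved in App. B and App. C.

**Lemma 6.** *For every limit-computable $\beta>0$, there is a trial with $c(\delta)=\delta^{-\beta+o(1)}$ as $\delta\to0$.*

For a Turing machine $e$, let $\mathit{time}_e(x)\in\mathbb N\cup\{\infty\}$ be its running time on $x\in\mathbb N$. We call $e$ *total* if it halts on all inputs.

**Lemma 7.** *For every Turing machine $e$, there is a trial with $c(2^{-x-1})\ge\mathit{time}_e(x)$ for all $x\in\mathbb N$. If $e$ is total, then $c(\delta)<\infty$ for all $\delta>0$.*

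Lemmas 4–6 will yield the exponents below $\frac12$. The following lemma, proved in App. D, yields the larger ones.

**Lemma 8.** *If some sieve has $d(T)=T^{\alpha+o(1)}$ with $\alpha\in[0,1)$, then some sieve has $d(T)=T^{1/(2-\alpha)+o(1)}$.*

## 5 Main Results

We now combine the constructions. By Lemma 1, each lower bound on $b_M$ applies to all valid annotations of *Two*. Each upper bound below is met by a derivation in the logic of [5].

**Theorem 1 (No gap, undecidability).**

1. *For every computable, nondecreasing, unbounded $g\colon\mathbb N\to\mathbb N_{\ge1}$, there is a universal finite model $M$ with $b_M(T)=\omega(\log T)$ and $b_M(T)=O(g(T)\log T)$.*
2. *The set of universal finite models $M$ with $b_M(T)=O(\log T)$ is $\Sigma^0_2$-complete.*

*Proof.* Given a Turing machine $e$, apply Lemmas 7, 5, 4, and 3 in this order, and call the resulting model $M_e$.

If $e$ is total, then $t(\delta)$ is finite for all $\delta\in(0,\frac14]$. Lemma 4 gives $\log\tau(k)\le2\delta k+O_\delta(\log k)$ for each such $\delta$. So $\log\tau(k)=o(k)$, and both $d(T)$ and $b_{M_e}(T)$ are $\omega(\log T)$.

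For arbitrary $e$ and $x$, let $\delta=2^{-x-3}$. Lemmas 5 and 7 give $t(\delta)\ge\mathit{time}_e(x)/2$. Suppose that $\mathit{time}_e(x)>64T$ and $k=\lfloor d(T)\rfloor\ge1$. Then $\tau(k)\le T$, whereas the first term of the minimum in Lemma 4 exceeds $T$. So $2^{\delta k/8}\le8T$. For $T\ge1$, this shows that

$$\mathit{time}_e(x)>64T\quad\text{implies}\quad d(T)\le2^{x+6}\log(8T)+1. \tag{3}$$

For part 1, choose a total $e$ with $\mathit{time}_e(x)\ge64\min\{T' : g(T')\ge2^{x+1}\}$ for all $x$. Given $T$, the premise of (3) holds for $x=\lfloor\log g(T)\rfloor$. Hence $d(T)=O(g(T)\log T)$, and Lemma 3 gives the same bound for $b_{M_e}$.

For part 2, suppose that $e$ diverges on some $x$. Then (3) applies to all $T$, so $b_{M_e}(T)=O(\log T)$. Thus $b_{M_e}(T)=O(\log T)$ if and only if $e$ is not total, which is a $\Sigma^0_2$-complete property. Membership in $\Sigma^0_2$ holds because universality is decidable and the condition reads $\exists m\,\forall T\ge2.\ N_M(T)\le T^m$. ∎

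**Theorem 2 (Polynomial exponents).** *Let $\alpha\in[0,1]$. There is a universal finite model $M$ with $b_M(T)=T^{\alpha+o(1)}$ if and only if $\alpha$ is limit computable.*

*Proof.* Since $N_M$ is computable, we can approximate $\log b_M(T)/\log T$ to within $1/T$ for all large $T$. So a limit of this sequence is limit computable.

For the converse, Lemma 3 shows that it suffices to find a sieve with $d(T)=T^{\alpha+o(1)}$. For $\alpha=0$, take the sieve from Thm. 1 with $g(T)=\lceil\log\log(T+4)\rceil$. For $\alpha=1$, take the sieve that dies with probability $\frac12$ on each letter.

For $0<\alpha<\frac12$, let $\beta=1/\alpha-2$. Lemmas 6 and 5 give an acceptor with $t(\delta)=\delta^{-\beta+o(1)}$. We use the upper bound of Lemma 4 with $\delta=1/k$, and the lower bound with $\delta=(\log k)^2/k$. In the latter, the second term grows faster than every polynomial. Both bounds are therefore $k^{2+\beta+o(1)}$. Hence $\tau(k)=k^{1/\alpha+o(1)}$ and $d(T)=T^{\alpha+o(1)}$.

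Finally, replacing $\alpha$ by $1/(2-\alpha)$ increases $1/(1-\alpha)$ by exactly one. So every limit-computable exponent in $[\frac12,1)$ arises from one in $[0,\frac12)$ by finitely many applications of Lemma 8. ∎

**Theorem 3 (Polylogarithmic exponents).** *Let $\gamma>0$. There is a universal finite model $M$ with $b_M(T)=(\log T)^{\gamma+o(1)}$ if and only if $\gamma\ge1$ and $\gamma$ is limit computable.*

*Proof.* Necessity follows from Lemma 2 and the computability of $N_M$. For $\gamma=1$, use Thm. 1 with $g(T)=\lceil\log\log(T+4)\rceil$.

For $\gamma>1$, let $\beta=1/(\gamma-1)$. Lemmas 6 and 5 give an acceptor with time $t_0(\delta)=\delta^{-\beta+o(1)}$. We turn it into a trial that tosses $\|u\|$ extra coins and is undecided unless all are heads. This trial satisfies $n(u)\le\delta y(u)$ exactly when the acceptor accepts $u$ with probability at least $1/(1+\delta)$. For $\delta\le1$ and $m=t_0(\delta/(1+\delta))$, we thus have $2^m\le c(\delta)\le2m\,2^m$.

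Lemma 5 now gives an acceptor with $\log t(\delta)=\delta^{-\beta+o(1)}$. Apply Lemma 4 with $\delta=k^{-1/(1+\beta)}$. Then $\delta k=\delta^{-\beta}=k^{1/\gamma}$, so $\log\tau(k)=k^{1/\gamma+o(1)}$. Hence $d(T)=(\log T)^{\gamma+o(1)}$, and Lemma 3 completes the proof. ∎

**Discussion.** The lower bounds use only the property (Path). Stronger invariants or a richer separation logic therefore do not help, as long as ghost code maintains one path of the given model. Likewise, a fixed number of integer prophecy variables with values polynomial in $T$ carries only $O(\log T)$ bits. By Thm. 1, no algorithm decides for which finite models such variables suffice.

## 6 Related Work

In this section, we compare our results with earlier work on prophecy and on measures of nondeterminism, and name the sources of our techniques.

Prophecy variables are due to Abadi and Lamport [1]. Lynch and Vaandrager [15] relate them to backward simulations, and Jung et al. [14] bring them to separation logic. The need for prophecy in our first example is classical. Beutner and Finkbeiner [4] give a logarithmic lower bound on the number of prophecy variables needed for hyperproperties, in terms of the size of the system. In contrast, we fix the system and count the bits prophesied along an execution.

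The closest work concerns explorable automata. Hazard, Idir, and Kuperberg [13] ask whether a constant number of runs, built online, suffices to accept every word of an automaton's language. They show that this question is EXPTIME-complete for finite automata, building on the population games of Bertrand et al. [3]. Together with the proof of Lemma 2, their result shows that $b_M(T)=O(1)$ is decidable. Bedi and Lehtinen [2] let the number of runs depend on the input length, and study the expressiveness of pushdown automata under such bounds. For a universal model with one initial state, read as an automaton in which all states accept, $N_M(T)$ is the number of tokens needed in their game. Our theorems thus determine the possible exponents of $\log N_M$, and show that polynomial explorability is undecidable already for finite automata.

Paul et al. [17] resolve nondeterminism at random. They show that it is undecidable whether a *memoryless* resolver succeeds with a given probability. Our bounds concern asymptotic growth and hold for resolvers with arbitrary memory.

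Simon [19] counts the nondeterministic moves of a best run and obtains the growth rates $T^{1/k}$. That measure differs from ours, since ghost code can compress a sequence of choices. Lemma 8 adapts the idea of his examples, in which a run may pay for one block of its choice.

Simulating a coin by the combined choices of two players is a known device [9]. The upper bound in Lemma 3 uses the usual conversion of randomness into advice [7]. Checking counter machines with probabilistic automata, and repeating a test until it is decided, go back to Freivalds [11] and to Condon and Lipton [10]; Rote [18] gives an exposition. Gimbert and Oualhadj [12] let two exponentially unlikely events compete in order to show that the value 1 problem is undecidable. Chadha, Sistla, and Viswanathan [8] show that cut-point isolation is $\Sigma^0_2$-complete. These results concern which probabilities can be approached. Our constructions also control how long the inputs must be.

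Finally, Meyerovitch [16] characterizes growth exponents of multidimensional subshifts of finite type by arithmetical classes of reals. Thms. 2 and 3 are results of the same kind for finite-state refinement.

## 7 Conclusion

We have measured the information about the future that ghost-lock proofs lack. For one two-threaded program and finite models, every limit-computable exponent in the admissible range occurs, on both the polynomial and the polylogarithmic scale. There is no computable gap above $\log T$, and logarithmic prophecy cannot be recognized by an algorithm. It remains open which natural restrictions on models restore a decidable classification.

## A Checking Counter Machines

The two lemmas in this section are a form of the technique of [10,11].

A *weight function* is a function on words computed by a finite automaton with nonnegative dyadic initial, transition, and final weights. Its value is the sum, over all runs, of the product of the weights along the run. Weight functions include the indicators of regular languages and are closed under products.

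**Lemma 9.** *For weight functions $f_1,f_2$, one can construct an integer $\mu\ge1$ and a trial with $y(w)=B(w)f_1(w)$ and $n(w)=B(w)f_2(w)$, where $B(w)\triangleq2^{-\mu\|w\|}$.*

*Proof.* Take the disjoint union of the two automata. Multiply the transition weights by $2^{-\mu}$, and the initial and final weights by $2^{-\mu/2}$. For large even $\mu$, all weights form subprobability distributions. Send the missing probability to an undecided sink. The final weights of the first and second automaton become the probabilities of *yes* and *no*. ∎

Our counter machines are deterministic, start with all counters zero, and run forever. They have zero tests and the instructions $x:=0$, $x:=y$, $x:=x+1$, and $x:=\max(x-1,0)$. A control location may emit a symbol.

A *protocol* is a word that lists configurations $X_0,\dots,X_m$, with counters in unary. We require that $X_0$ is initial, and that the control location of $X_{i+1}$ is the one that the machine reaches from $X_i$. Protocols form a regular language. The counter values in a protocol may be wrong. Let $\Delta_{i,x}$ be the value of counter $x$ in $X_{i+1}$, minus the value that the machine computes from $X_i$. The *error* of a protocol $w$ is $E(w)\triangleq\sum_{i,x}|\Delta_{i,x}|$. We call $w$ *exact* if $E(w)=0$.

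**Lemma 10.** *For every counter machine and every power of two $K\ge2$, one can construct a weight function $H$ that is $0$ outside the protocols, is $1$ on exact protocols, and satisfies $H(w)\ge(K/2)^{E(w)}$ on all protocols.*

*Proof.* On protocols, let

$$H(w)=\prod_{i,x}\frac{K^{\Delta_{i,x}}+K^{-\Delta_{i,x}}}2=\sum_{\sigma}\prod_{i,x}\tfrac12K^{\sigma_{i,x}\Delta_{i,x}},$$

where $\sigma$ ranges over all choices of signs $\sigma_{i,x}=\pm1$. A factor of the first product is $1$ if $\Delta_{i,x}=0$, and at least $(K/2)^{|\Delta_{i,x}|}$ otherwise.

It remains to describe the automaton. Before reading $X_i$, it guesses the control location of $X_i$, which counters are zero, and whether $X_i$ is last. It checks these guesses as it reads. Unless $X_i$ is last, it also guesses the signs $\sigma_{i,x}$, each with weight $\frac12$. The exponent $\sum_{i,x}\sigma_{i,x}\Delta_{i,x}$ is an affine function of the listed counter values. The coefficients for $X_i$ depend only on the guesses for steps $i-1$ and $i$. So the automaton can apply the appropriate power of $K$ for each unary symbol, and one more for the constant term of each step. ∎

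## B Proof of Lemma 6

**Claim.** For every limit-computable $\beta>0$, there is a trial with $c(\delta)=\delta^{-\beta+o(1)}$.

*Proof.* Fix an integer $L$ with $0<1/L<\beta$, and define $v>0$ by

$$\beta=\frac1L+\log\frac{1+v}{v}.$$

Then $v$ is limit computable. Fix a power of two $\Lambda>v$. There is a counter machine that emits an infinite sequence of terminated binary fractions in $[0,1)$ that converges to $v/\Lambda$.

For a protocol $w$, let $\lambda(w)$ be $\Lambda$ times the last fraction that it completes. Let $\lambda(w)=0$ if there is none, or if $w$ is not a protocol. This is a weight function: its automaton guesses the last completed fraction and a digit 1 in it, and halves the weight for each digit up to and including that one.

Take $H$ from Lemma 10 with $K\ge2\Lambda/v$. An inexact protocol satisfies $\lambda(w)\le\Lambda\le vH(w)$. On exact protocols, $H(w)=1$ and $\lambda(w)\to v$ as $|w|\to\infty$. Hence, for every $\eta>0$,

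$$\lambda(w)\le(v+\eta)H(w)\quad\text{for all sufficiently long words }w. \tag{4}$$

*Construction.* Apply Lemma 9 to $\lambda$ and $H$, and rename the two outcomes *pass* and *abort*. A *check* $z$ is a sequence of segments $w_1,\dots,w_r$. We run this automaton on each segment, and the check *passes* if the first decided outcome is *pass*. If this happens on $w_i$, the check is also *flagged* with probability $B(w_i)^L$. For this, it suffices to toss $\mu L$ independent coins per symbol of the segment, including its separator.

Let $W_i$ be the probability that all segments before $w_i$ are undecided. The probabilities of passing, and of passing with a flag, are

$$P(z)=\sum_iW_iB(w_i)\lambda(w_i),\qquad F(z)=\sum_iW_iB(w_i)\lambda(w_i)B(w_i)^L .$$

The input $u$ of our trial is a sequence of checks $z_1,\dots,z_D$. The trial tosses one extra coin per check. It is undecided unless all checks pass. If they do, it answers *no* when some check is flagged or all extra coins are heads, and *yes* otherwise. Thus

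$$y(u)+n(u)=\prod_jP(z_j),\qquad y(u)=(1-2^{-D})\prod_j\big(P(z_j)-F(z_j)\big).$$

*Lower bound.* Fix $\eta\in(0,1)$, let $\delta$ be small, and suppose that $y(u)>0$ and $n(u)\le\delta y(u)$. Given that the trial is decided, it answers *no* with probability at most $\delta$. Therefore,

$$D\ge\log(1/\delta)\qquad\text{and}\qquad F(z_j)\le\delta P(z_j)\ \text{ for all }j .$$

Consider one check $z=z_j$. Its segments with $B(w_i)^L>\delta/\eta$ contribute at most $(\eta/\delta)F(z)\le\eta P(z)$ to $P(z)$. Let $I$ index the other segments. Then

$$(1-\eta)P(z)\le\sum_{i\in I}W_iB(w_i)\lambda(w_i). \tag{5}$$

For $i\in I$, we have $\|w_i\|\ge\log(\eta/\delta)/(\mu L)$. So (4) applies to these segments once $\delta$ is small enough. The right side of (5) is then at most $v+\eta$ times the probability that the first decided outcome is *abort*. This probability is at most $1-P(z)$, and rearranging gives

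$$P(z)\le\frac{v+\eta}{1+v}<1. \tag{6}$$

The right side of (5) is also at most $\|u\|\Lambda(\delta/\eta)^{1/L}$. We use this bound for $z_1$, and (6) for the other checks:

$$\frac{\|u\|}{y(u)}\ \ge\ \frac{\|u\|}{P(z_1)}\prod_{j\ge2}\frac1{P(z_j)}\ \ge\ \frac{1-\eta}{\Lambda}\Big(\frac\eta\delta\Big)^{1/L}\Big(\frac{1+v}{v+\eta}\Big)^{\log(1/\delta)-1}.$$

Since $\eta$ is arbitrary, $c(\delta)\ge\delta^{-\beta+o(1)}$.

*Upper bound.* The largest counter grows by at most one per step. Hence, in an exact protocol of length $m$, all counters are $O(\sqrt m)$, and the next exact protocol has length $m+O(\sqrt m)$.

Let $D=\lceil\log(4/\delta)\rceil$, and let $w$ be the shortest exact protocol with $B(w)^L\le\delta/(4D)$. By the previous remark, $\|w\|=(1+o(1))\log(1/\delta)/(\mu L)$, and so $B(w)=\delta^{1/L+o(1)}$.

Let $z$ consist of $\lceil D/B(w)\rceil$ copies of $w$. Each copy passes with probability $B(w)\lambda(w)$ and aborts with probability $B(w)$. All copies are undecided with probability at most $e^{-D}$. Hence $P(z)\to v/(1+v)$ as $\delta\to0$.

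Let $u$ consist of $D$ copies of $z$. Given that the trial is decided, it answers *no* with probability at most $2^{-D}+DB(w)^L\le\delta/2$. For $\delta\le1$, this gives $n(u)\le\delta y(u)$ and $y(u)\ge\frac12P(z)^D$. Since $\|u\|=\delta^{-1/L+o(1)}$, we obtain

$$c(\delta)\le\frac{\|u\|}{y(u)}\le\delta^{-1/L-\log((1+v)/v)+o(1)}=\delta^{-\beta+o(1)}.\qquad ∎$$

## C Proof of Lemma 7

**Claim.** For every Turing machine $e$, there is a trial with $c(2^{-x-1})\ge\mathit{time}_e(x)$ for all $x$. If $e$ is total, then $c(\delta)<\infty$ for all $\delta>0$.

*Proof.* Consider a counter machine with a distinguished counter $j$ that repeats the following *iteration*. It resets all other counters and takes a copy of $j$. It then simulates $e$ on the inputs $0,\dots,j$, using at least one step per step of $e$. Finally, it increments $j$. No other instruction changes $j$.

Let $m(w)$ be the number of completed iterations in a protocol $w$, and take $H$ from Lemma 10 with $K=8$. By Lemma 9, there is a trial that is undecided outside the protocols and satisfies, on protocols,

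$$y(w)=B(w),\qquad n(w)=B(w)\,H(w)\,2^{-m(w)}.$$

If $e$ is total, exact protocols have arbitrarily large $m(w)$. So $c(\delta)$ is finite for all $\delta>0$.

Now suppose that $y(w)>0$ and $n(w)\le2^{-x-1}y(w)$. Write $m=m(w)$ and $E=E(w)$. Since $H(w)\ge4^E$, we have $m\ge2E+x+1$. At most $E$ iterations contain an error. So some iteration $i$ with $m-E\le i\le m$ contains none. At its start, the listed value of $j$ is at least

$$(i-1)-E\ \ge\ m-2E-1\ \ge\ x .$$

This iteration is a true computation from its first configuration, and it is completed. Hence it contains a halting simulation of $e$ on $x$. It follows that $\|w\|/y(w)\ge\|w\|\ge\mathit{time}_e(x)$. In particular, no such $w$ exists if $e$ diverges on $x$. ∎

## D Proof of Lemma 8

**Claim.** If some sieve has $d(T)=T^{\alpha+o(1)}$ with $\alpha\in[0,1)$, then some sieve has $d'(T)=T^{1/(2-\alpha)+o(1)}$.

*Proof.* We add a separator and an end symbol, and ignore everything after the first end symbol. The separators divide the input before it into blocks $w_1,\dots,w_r$. Here the last block counts even if it is unterminated. An initial coin selects one of two modes.

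- In the first mode, the new sieve runs the given one afresh on every block, and dies if it dies.
- In the second mode, it chooses each block with probability $\frac12$ until it has chosen one. It dies with probability $\frac12$ on each letter of the chosen block. It also dies on the end symbol if it has chosen no block.

Its survival probability satisfies

$$s'(w)\ \ge\ \tfrac12\prod_is(w_i)+\tfrac12\sum_i2^{-i-|w_i|}\ >\ 0, \tag{7}$$

and the first inequality is an equality if $w$ contains the end symbol. It suffices to show that $\tau'(k)=k^{2-\alpha+o(1)}$.

For the upper bound, take a word of length $k$ whose survival probability is $2^{-d(k)}$. Use $\lceil k/d(k)\rceil$ copies of it as blocks, followed by the end symbol. Then $s'(w)\le2^{-k}$ and $|w|=k^{2-\alpha+o(1)}$.

For the lower bound, let $s'(w)\le2^{-k}$. By (7),

$$\sum_id(|w_i|)\ge k-1\qquad\text{and}\qquad|w_i|\ge k-1-i\ \text{ for all }i .$$

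If $r\ge k/2$, the second inequality gives $|w|=\Omega(k^2)$. Otherwise, all blocks have length at least $k/2-1$. Fix $\epsilon\in(0,1-\alpha)$. For large $k$, every block satisfies

$$d(|w_i|)\le|w_i|^{\alpha+\epsilon}\le|w_i|\,(k/2-1)^{\alpha+\epsilon-1}.$$

Summing over the blocks gives $|w|\ge(k-1)(k/2-1)^{1-\alpha-\epsilon}$. Since $\epsilon$ is arbitrary, the claim follows. ∎
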